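\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Tree-Reduction: Simplifying the Proof of Community Detection\\ by Discrete Ricci Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Ricci flow \citep{Ni} repeatedly reweights the edges of a graph
according to their curvature, so that edges between clusters come to stand out.
\citet{QH}, adapting a theorem of \citet{Ni}, showed that the normalized flow
detects the communities of the model graphs $G(a,b)$ for $a>b\ge2$. Their proof
constructs three transport plans and then applies a lemma on the spectrum of a
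$3\times3$ matrix. We give a short, self-contained proof that needs neither step.
The metric along the flow is a tree metric, so every Wasserstein distance is
found by counting mass. The limiting ratio of edge weights then comes from one
comparison of an upper and a lower limit. The proof covers every step size
$0<\varepsilon\le1$ and gives the limiting weights explicitly.
\end{abstract}

\section{Introduction}

Ricci flow \citep{Hamilton} evolves a Riemannian metric by its curvature. The
curvature of \citet{Ollivier} is defined through optimal transport, so it gives
a similar evolution on weighted graphs. \citet{Ni} turned this evolution into a
method of community detection: run the flow, then delete the long edges.
\citet{QH} use a normalized version to filter text chunks in retrieval-augmented
generation. Their main theoretical result (Theorem 3.1 of their paper) is that
this version detects the communities of a family of graphs $G(a,b)$ built from
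cliques.

The argument they give goes back to \citet{Ni} and has two parts. The first
designs a transport plan for each of three edge types, and a complete proof must
also show that each plan is optimal. The second diagonalizes the resulting linear
recurrence. It rests on a lemma, quoted from \citet{Ni}, that locates three
eigenvalues and a leading eigenvector. It also needs the initial weights to have
a positive component along that eigenvector.

We replace both parts by an argument that we call Tree-Reduction. Our
contributions are the following.
\begin{enumerate}
\item We observe that turning each clique of $G(a,b)$ into a star preserves all
distances along the flow. One classical formula then yields the three
Wasserstein distances, with no plan to design or certify.
\item We obtain the asymptotic behavior without spectral analysis. The upper and
lower limits of a ratio of weights satisfy two inequalities with the same
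quadratic term, and this forces the limits to agree.
\item The same lines handle all step sizes $0<\varepsilon\le1$ allowed in the
algorithm of \citet{QH}, whose proof takes $\varepsilon=1$. The limiting weights
do not depend on $\varepsilon$.
\end{enumerate}

Section \ref{prelim} defines the graphs and the flow. Section \ref{main} states
the results and relates them to earlier work, and section \ref{discussion}
discusses their scope. The entire proof of the theorem is in Appendices
\ref{foundation} and \ref{proof}. Appendix \ref{rates} deduces the exact
exponential rates.

\section{Preliminary}
\label{prelim}

\subsection{Communities in $G(a,b)$}

Let $U$ be a clique on $b+1$ vertices, called \emph{gateways}. For each $u\in U$,
add a set $L_u$ of $a$ new vertices and make $C_u=L_u\cup\{u\}$ a clique. This is
the graph $G(a,b)=(V,E)$ of \citet{Ni}, and the sets $C_u$ are its
\emph{communities}. Every edge is a \emph{bridge} $uv$ with $u,v\in U$, a
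\emph{spoke} $ui$ with $i\in L_u$, or an \emph{inner edge} $ij$ with
$i,j\in L_u$. The bridges are exactly the inter-community edges. We say that the
weights are $(x,y,z)$ if all bridges have weight $x$, all spokes have weight $y$,
and all inner edges have weight $z$.

\subsection{Discrete Ricci Flow}

Positive edge weights $w$ define a shortest-path metric $d$ on $V$. A transport
plan between probability measures $\mu$ and $\nu$ is a probability measure $\pi$
on $V\times V$ with these marginals. The Wasserstein distance $W(\mu,\nu)$ is the
minimum of the cost $\sum_{s,t}\pi(s,t)d(s,t)$ over all plans. Let $m_s$ be the
uniform probability measure on the neighbors of $s$, which is the choice
$\alpha=0$, $p=0$ in \citet{QH}. The Ollivier $K_0$-Ricci curvature of an edge
$st$, and one step of the flow with step size $0<\varepsilon\le1$, are
\begin{equation}
\label{flow}
\kappa_{st}=1-\frac{W(m_s,m_t)}{d(s,t)},
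\qquad
w_{st}\leftarrow(1-\varepsilon\kappa_{st})\,w_{st}.
\end{equation}
The flow starts from unit weights. In the \emph{normalized} flow, the weights are
rescaled after each step to have mean $1$. Rescaling does not change $\kappa$, so
at each time the normalized and unnormalized weights differ by a common positive
factor.

\section{Tree-Reduction}
\label{main}

The graph $G(a,b)$ has many cycles, but each of them lies within one clique. By
symmetry, the distances in each clique are those between the leaves of a weighted
star, and these stars fit together into a tree. Transport on a tree involves no
choice: the mass that crosses an edge is the surplus on one side of it.

The ingredients have a history. The formula for transport on a tree is in
\citet{EM}; see also \citet{MV}. Replacing cliques by stars is a standard device
for block graphs, whose unweighted metrics are known to be tree metrics
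\citep{Howorka}. \citet{BLL} study Ricci flows on trees, and \citet{ILH} apply the
tree formula to a spanning tree to define a cheaper substitute for Ollivier's
curvature. Our tree has extra vertices and gives the curvature exactly. Comparing
upper and lower limits is a standard method for rational difference equations
\citep{KL}.

On the model graphs themselves, \citet{TLW} show that the bridges outweigh the
other edges at every positive time under their flow. For $\alpha=1/2$, $p=2$,
\citet[Proposition 3.2]{QH} propagate the ordering of the weights and bound the
ratio $z/x$ one step at a time. We use that idea for parts (i) and (ii) below.
Neither of these statements determines the limiting ratio in part (iii).

\begin{theorem}
\label{thm}
Let $a>b\ge2$ and $0<\varepsilon\le1$. The normalized $K_0$-Ricci flow detects
the communities of $G(a,b)$. More precisely, the weights after $n$ steps have the
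form $(x_n,y_n,z_n)$, and
\begin{enumerate}[(i)]
\item $x_n>y_n>z_n>0$ for every $n\ge1$;
\item $z_n/x_n\le q^n$ for a constant $q<1$;
\item $y_n/x_n\to k$, where $k<1/\sqrt2$ is the positive root of
\begin{equation}
\label{quadratic}
2ak^2+(a-b+b/a)\,k=b.
\end{equation}
\end{enumerate}
Consequently, for every $n\ge1$, deleting the edges heavier than any threshold in
$[y_n,x_n)$ leaves exactly the communities, and
\[
(x_n,y_n,z_n)\longrightarrow\frac{a^2+a+b}{b+2ak}\,(1,k,0).
\]
\end{theorem}

\begin{proposition}[Exact rates on $G(a,b)$]
\label{prop}
Under the same assumptions, there is $K>0$ such that the unnormalized weights
satisfy $X_n\sim K\lambda^n$, $Y_n\sim kK\lambda^n$ and $Z_n=\rho^n$, where
\[
\lambda=1-\varepsilon+\varepsilon\,\frac{a-1+2ak}{a+b}
\;>\;
\rho=1-\varepsilon+\frac{\varepsilon}{a}.
\]
\end{proposition}

\citet{Ni} and \citet{QH} state the theorem in words: intra-community weights
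``shrink asymptotically faster'' than inter-community weights. The precise
conclusion reached in Appendix C of \citet{QH} is the displayed asymptotic formula
\[
\bigl(c_1\lambda_1^n+o(\lambda_1^n),\ \ kc_1\lambda_1^n+o(\lambda_1^n),\ \ a^{-n}\bigr),
\qquad 0<k<1,\quad \lambda_1>1/a.
\]
Theorem \ref{thm} gives the normalized form of this conclusion, and Proposition
\ref{prop} with $\varepsilon=1$ recovers the formula itself. The text after that
formula also describes the spoke weight as $o(\lambda_1^n)$. That reading
conflicts with the formula, and part (iii) shows that it is false. Relative to
the bridges, the inner edges shrink to zero and the spokes shrink to the fraction
$k$.

\subsection{Illustrative example}
\label{example}

Take $a=3$, $b=2$ and $\varepsilon=1$. Up to scale, one step sends $(x,y,z)$ to
$(2x+6y,\ 2x+y/3+z,\ 5z/3)$, and $k=(\sqrt{457}-5)/36$. The ratios, rounded to
three decimals, are as follows.
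\begin{center}
\begin{tabular}{lcccccc}
\toprule
$n$ & 0 & 1 & 2 & 3 & 4 & $\infty$\\
\midrule
$y_n/x_n$ & 1 & 0.417 & 0.522 & 0.439 & 0.469 & 0.455\\
$z_n/x_n$ & 1 & 0.208 & 0.077 & 0.025 & 0.009 & 0\\
\bottomrule
\end{tabular}
\end{center}
The first ratio is not monotone, which is why the proof uses upper and lower
limits. The normalized weights tend to approximately $(2.96,\,1.35,\,0)$.

\section{Discussion and Limitations}
\label{discussion}

The reduction to a tree holds for arbitrary probability measures, so formula
\eqref{cuts} below also evaluates the curvature for other values of $\alpha$ and
$p$. Our convergence argument uses the linear recurrence of the $K_0$ case, and
we make no convergence claim for $p>0$. Like the earlier proofs, ours depends on
the symmetry of $G(a,b)$ and does not apply to general retrieval graphs. The
threshold must also be chosen with care. In section \ref{example}, a cutoff at
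the mean weight $1$ would eventually delete the spokes along with the bridges.

\section*{Impact Statement}

This work makes an existing theoretical guarantee easier to verify. It introduces
no system or data and makes no claim about empirical performance.

\appendix
\section*{Appendix}

\section{Theoretical foundation}
\label{foundation}

The following formula is classical \citep{EM}. We include the usual exchange
argument so that the proof depends on no outside result.

\begin{lemma}
\label{tree}
Let $V$ be a set of vertices in a finite tree with edge lengths $\ell_e>0$, and
give $V$ the tree distance. Let $S_e$ be the part of $V$ on one side of the edge
$e$. Then, for probability measures $\mu,\nu$ on $V$,
\[
W(\mu,\nu)=\sum_e\ell_e\,|\mu(S_e)-\nu(S_e)|.
\]
\end{lemma}

\begin{proof}
The cost of a plan is the sum over $e$ of $\ell_e$ times the mass that crosses
$e$. An optimal plan never crosses $e$ in both directions, since exchanging the
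destinations of two opposing parcels of mass $\delta$ would save at least
$2\delta\ell_e$. So the mass that crosses $e$ is the net amount
$|\mu(S_e)-\nu(S_e)|$.
\end{proof}

\section{Proof of Theorem \ref{thm}}
\label{proof}

Put $\beta=b/a$ and $c=b-1-\beta$. Since $a>b\ge2$, we have $0<\beta<1$ and
$0<c<b-1$.

\begin{lemma}
\label{step}
Let the weights be $(x,y,z)$ with $x\ge y\ge z>0$. Then $d(s,t)=w_{st}$ for every
edge $st$, and $(a+b)W(m_s,m_t)$ equals
\[
(a-1)x+2ay,\qquad bx+cy+z,\qquad (1+\beta)z
\]
for a bridge, a spoke and an inner edge, respectively.
\end{lemma}

\begin{proof}
Build a tree on $V$ and new vertices $o$ and $o_u$ $(u\in U)$. Join $o$ to each
gateway $u$ with length $x/2$, join $u$ to $o_u$ with length $y-z/2$, and join
$o_u$ to each $i\in L_u$ with length $z/2$. The two-step tree paths between
vertices of $V$ correspond exactly to the edges of $G(a,b)$, with the same
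lengths. Every tree path between vertices of $V$ is a concatenation of these.
Hence $d$ is the tree distance, and $d(s,t)=w_{st}$ on edges. Lemma \ref{tree}
gives, with $\sigma=(a+b)(\mu-\nu)$,
\begin{equation}
\label{cuts}
(a+b)W(\mu,\nu)=\frac x2\sum_{u\in U}|\sigma(C_u)|
+\Bigl(y-\frac z2\Bigr)\sum_{u\in U}|\sigma(L_u)|
+\frac z2\sum_{i\in V\setminus U}|\sigma(i)|.
\end{equation}
The measure $(a+b)m_s$ gives each neighbor of $s$ mass $1$ if $s$ is a gateway,
and mass $1+\beta$ otherwise. Taking $\mu=m_s$, $\nu=m_t$ and using
$(a-1)\beta=c+1$, we read off the three sums.
\begin{center}
\small
\begin{tabular}{llccc}
\toprule
$st$ & nonzero values of $\sigma$
 & $\sum|\sigma(C_u)|$ & $\sum|\sigma(L_u)|$ & $\sum|\sigma(i)|$\\
\midrule
bridge $uv$ & $1$ on $L_u\cup\{v\}$; \ $-1$ on $L_v\cup\{u\}$
 & $2(a-1)$ & $2a$ & $2a$\\[3pt]
spoke $iu$ & $1+\beta$ at $u$; \ $\beta$ on $L_u\setminus\{i\}$;
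 & $2b$ & $c$ & $c+2$\\
 & $-1$ at $i$ and on $U\setminus\{u\}$ & & &\\[3pt]
inner $ij$ & $1+\beta$ at $j$; \ $-(1+\beta)$ at $i$
 & $0$ & $0$ & $2(1+\beta)$\\
\bottomrule
\end{tabular}
\end{center}
Substituting each row into \eqref{cuts} gives the three values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Put $h=(a+b)(1-\varepsilon)/\varepsilon\ge0$, so that $h=0$ for the unit step.
Suppose the weights are $(x,y,z)$ with $x\ge y\ge z>0$, as they are initially. By
Lemma \ref{step}, the update \eqref{flow} is
$w\leftarrow(1-\varepsilon)w+\varepsilon W$. Up to a common positive factor, the
new weights are therefore
\begin{equation}
\label{rec}
x'=hx+(a-1)x+2ay,\qquad
y'=hy+bx+cy+z,\qquad
z'=hz+(1+\beta)z.
\end{equation}

(i) We have $hx\ge hy\ge hz$ and
\[
(a-1)x+2ay\;>\;bx+by\;>\;bx+cy+z\;>\;2z\;>\;(1+\beta)z.
\]
Thus $x'>y'>z'>0$. By induction, (i) holds and \eqref{rec} applies at every step.

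(ii) Dropping $2ay$ from $x'$ gives $z'/x'\le q\,z/x$ with
$q=(h+1+\beta)/(h+a-1)$. Here $q<1$ because $1+\beta<2\le a-1$.

(iii) By \eqref{rec}, the ratios $r_n=y_n/x_n\in(0,1]$ satisfy
\[
r_{n+1}\,(h+a-1+2ar_n)=b+(h+c)\,r_n+z_n/x_n,
\]
and the last term tends to $0$ by (ii). Let $\underline r=\liminf r_n$ and
$\overline r=\limsup r_n$. Taking one subsequence on which
$r_{n+1}\to\overline r$ and another on which $r_{n+1}\to\underline r$, we get
\[
\overline r\,(h+a-1+2a\underline r)\le b+(h+c)\,\overline r,
\qquad
\underline r\,(h+a-1+2a\overline r)\ge b+(h+c)\,\underline r.
\]
With $g=a-1-c=a-b+\beta>0$, these inequalities say that
\[
2a\,\underline r\,\overline r+g\,\overline r
\;\le\; b\;\le\;
2a\,\underline r\,\overline r+g\,\underline r.
\]
Hence $\overline r=\underline r$, and the common value $k$ solves
\eqref{quadratic}. In particular $k>0$ and $k^2<b/(2a)<1/2$.

The claim about thresholds follows from (i). Finally, the numbers of edges of the
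three types are in the proportion $b:2a:a(a-1)$, so normalization means
$bx_n+2ay_n+a(a-1)z_n=a^2+a+b$. Dividing by $x_n$ and applying (ii) and (iii)
gives the limiting weights.
\end{proof}

\section{Extension to exact rates}
\label{rates}

Once $k$ is known, the rates follow from a linear form that the flow multiplies
by a constant. This appendix is not used in the proof of Theorem \ref{thm}.

\begin{proof}[Proof of Proposition \ref{prop}]
An unnormalized step is \eqref{rec} multiplied by $\varepsilon/(a+b)$, so
$Z_n=\rho^n$. Put $\Lambda=a-1+2ak$. Then $\Lambda>1+\beta$, which gives
$\lambda>\rho$, and \eqref{quadratic} reads $b+ck=k\Lambda$. Define
\[
\Phi(x,y,z)=bx+2aky+\theta z,\qquad \theta=\frac{2ak}{\Lambda-1-\beta}>0.
\]
Comparing the coefficients of $x$, $y$ and $z$ shows that
$\Phi(x',y',z')=(h+\Lambda)\Phi(x,y,z)$. Since
$\varepsilon(h+\Lambda)/(a+b)=\lambda$, we obtain
$\Phi(X_n,Y_n,Z_n)=\lambda^n\Phi(1,1,1)$. Theorem \ref{thm} gives
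$\Phi(X_n,Y_n,Z_n)/X_n\to b+2ak^2$. Hence $X_n\sim K\lambda^n$ with
$K=\Phi(1,1,1)/(b+2ak^2)>0$, and $Y_n\sim kX_n$.
\end{proof}

\end{document}
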